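# Eleven Breaks or Twelve: A Phase Transition for Dynamic Shrinkage in Adaptive Stochastic Volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Adaptive Stochastic Volatility (ASV) model of Cho and Matteson (2024) comes in a static and a dynamic version, which differ by one autoregressive coefficient $\phi$. We ask what a long series reveals about $\phi$ when the true volatility is piecewise constant. Under their hyperpriors, the answer depends on the number of breaks. With at most eleven breaks, the posterior of $\phi$ converges to the prior multiplied by $\prod_{\ell\ge1}\cos(\pi\phi^\ell/2)$ and renormalized, a law that does not involve the data. The static and dynamic posteriors for the volatility path then merge, and the Bayes factor tends to a constant favoring the static model. With twelve or more breaks, $1-|\phi|$ vanishes at rate $1/\log T$, and the dynamic model is favored by an explicit power of the sample size $T$. The threshold does not depend on the sizes or limiting locations of the breaks. We derive it for a family of hyperpriors and extend the results to Bayesian trend filtering of a mean.

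## 1 Introduction

Many time series alternate between long periods of stable variance and abrupt changes. GARCH models (Bollerslev, 1986) and random walk stochastic volatility models (Harvey et al., 1994) use a single law of motion for both. The ASV model of Cho and Matteson (2024) lets each increment of the log-variance have its own scale. The scales follow either the horseshoe prior (HS) of Carvalho et al. (2010) or the dynamic horseshoe (DHS) of Kowal et al. (2019), whose log-scales form an autoregression with coefficient $\phi$.

Cho and Matteson find that the stationary law of the DHS at $|\phi|=1/2$ resembles the horseshoe. In their simulations the two versions of ASV are close, and the dynamic one gains a few percent when shifts are large and recurrent. This raises a basic question: when volatility has a given number of breaks, what does the posterior learn about $\phi$, and which version do the data prefer?

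We answer this as $T\to\infty$. For every fixed $\phi\ne0$, the dynamic model is asymptotically the static model with a rescaled global parameter, and it has the smaller marginal likelihood. One might expect the same conclusion after integrating over $\phi$. That is correct for up to eleven breaks. From twelve breaks on it fails, because a shrinking neighborhood of the unit root dominates the integral.

Existing theory for dynamic shrinkage concerns conditional shrinkage profiles (Kowal et al., 2019), the stationary marginal law (Cho and Matteson, 2024), and conditional shrinkage and posterior propriety on graphs (Mascaretti and Kowal, 2026). For static priors on differences, introduced to trend filtering by Faulkner and Minin (2018) among others, contraction rates are given by Song and Cheng (2020) and Banerjee (2021). We know of no earlier large-sample result on the posterior of $\phi$ or on the Bayes factor between the two priors.

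Several ingredients come from elsewhere. For fixed $\phi$, the tail constant below is an instance of Breiman's (1965) lemma. The absence of extremal clustering in such processes is also known (Rootzén, 1986; Mikosch and Rezapour, 2013; Janssen and Drees, 2016). We need quantitative versions that are uniform as $|\phi|\to1$. Our use of tests and prior mass follows Ghosal and van der Vaart (2017), and Rousseau and Szabó (2017) for hyperparameters. The test uses the multiresolution norm of Davies and Kovac (2001). Poirier (1998) explains how an unidentified parameter can be updated through the prior alone, which is what happens below the threshold.

Section 2 describes the model, its scale process and the critical constant. Section 3 gives the posterior limits, and Section 4 extends them to trend filtering. Section 5 concludes. Complete proofs are in Appendix A.

## 2 Methodology

### 2.1 Static and Dynamic Adaptive Stochastic Volatility

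We consider ASV with first differences:

$$
y_t=e^{h_t/2}\epsilon_t,\qquad h_t-h_{t-1}=\omega_t=\sigma_ta_t,\qquad \sigma_t=\tau e^{z_t},\qquad z_t=\sum_{\ell\ge0}\phi^\ell\xi_{t-\ell}. \tag{1}
$$

The $\epsilon_t$ and $a_t$ are standard normal, and the $\xi_t$ have density $\pi^{-1}\operatorname{sech}x$, so that $e^{\xi_t}$ is half-Cauchy. The initial level $h_1$ has a fixed normal density $g$. All these variables are independent. Thus $v_t=\log\sigma_t^2$ is the stationary dynamic shrinkage process with mean $\mu=\log\tau^2$ and $Z(1/2,1/2,0,1)$ innovations.

The hyperpriors are independent:

$$
p(\tau)\propto\tau^{\alpha-1}(1+\tau^2)^{-(\alpha+1)/2},\qquad \frac{\phi+1}2\sim\mathrm{Beta}(b_1,b_2),\qquad \min(b_1,b_2)>\frac{3\alpha}2, \tag{2}
$$

with $\alpha>0$. We write $w$ for the prior density of $\phi$. The *default* choice, from Section 3 of Cho and Matteson (2024), is $\alpha=1$ and $(b_1,b_2)=(10,2)$. ASV-DHS is the model (1)–(2), and ASV-HS fixes $\phi=0$.

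### 2.2 Properties of the Scale Process

Define the Viète-type product and the effective global scale

$$
V(\phi)=\prod_{\ell\ge1}\cos(\pi\phi^\ell/2),\qquad \theta=\tau/V(\phi).
$$

Then $V(0)=1$, $V(1/2)=2/\pi$, and $0<V(\phi)<1$ for $\phi\neq0$. The behavior near the unit root is governed by

$$
\Lambda(s)=-\log\cos\frac{\pi s}2,\qquad H(s)=\int_0^s\frac{\Lambda(r)}r\,dr,\qquad I(x)=\max_{0\le s\le1}\{sx-H(s)\},\qquad G(x)=x-I(x).
$$

On $[0,\infty)$, $I$ is convex, strictly increasing and 1-Lipschitz, with $I(x)=O(x^2)$ at zero. The function $G$ is concave and increases strictly from $0$ to $H(1)<\infty$.

Throughout, $\rho=|\phi|$, $\lambda=-\log\rho$ and $\kappa=(1-\rho)/4$. The symbol $\mathrm P$ denotes the prior given $(\tau,\phi)$.

**Lemma 1.** *For an absolute constant $C$, the following hold.*

*(a) The function $x\,\mathrm P(\sigma_t>x)$ increases to $2\theta/\pi$. For $b\ge0$, $\mathrm P(z_t>b)$ is a nondecreasing function of $\rho$.*

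*(b) If $p_\sigma$ is the density of $\sigma_t$, then for $x>0$ and $k\ge1$,*

$$
0\le\frac{2\theta}{\pi x^2}-p_\sigma(x)\le\frac{e^{C/\kappa}}x\Big(\frac\tau x\Big)^{1+\kappa},\qquad \mathrm P(\sigma_t>x,\ \sigma_{t+k}>x)\le e^{C/\kappa}\Big(\frac\tau x\Big)^{1+\kappa}.
$$

*(c) As $\lambda\to0$, $\lambda\log\mathrm P(z_t>x/\lambda)\to-I(x)$ uniformly in $x\ge0$.*

*(d) The $\beta$-mixing coefficients of $(z_t)$ satisfy $\beta(n)\le C\rho^n(1-\rho)^{-1/2}$.*

*Proof.* The bounds come from the half-Cauchy law of $e^{\xi_t}$ and the moment generating function of $z_t$. See Appendix A.1. ∎

### 2.3 The Critical Number of Breaks

Let

$$
D(x)=G\big(x+\tfrac12I(x)\big)-G(x),\qquad K^*=\inf_{x>0}\frac{G(x)}{D(x)}.
$$

**Theorem 1.** *The infimum is attained, and $11<K^*<12$.*

*Proof.* The upper bound needs one value of $x$. The lower bound uses the variational formula for $G$ and a power series. See Appendix A.2. ∎

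## 3 Posterior Inference under Structural Breaks

### 3.1 Set-up

The data are $y_t=e^{h_t^0/2}\epsilon_t$ for $t\le T$, where

$$
h_t^0=\sum_{j=0}^K\delta_j\mathbb 1\{t\ge t_j\},\qquad 1=t_0<t_1<\dots<t_K.
$$

The number of breaks $K\ge0$ and the $\delta_j$ are fixed, with $\delta_j\neq0$ for $j\ge1$. The fractions $t_j/T$, $j\ge1$, converge to distinct points of $(0,1)$. All limits of random quantities are in probability as $T\to\infty$.

Let $B_T$ be the Bayes factor of ASV-DHS against ASV-HS, and let $B_T(\phi)$ be the Bayes factor when $\phi$ is held fixed.

For a signed measure $Q$ on $\mathbb R^T$, let $\|Q\|_{BL}$ be the supremum of $\int\psi\,dQ$ over functions with $|\psi|\le1$ that are 1-Lipschitz for the Euclidean norm. That norm is not divided by $\sqrt T$, so it resolves differences of parametric size. For a joint measure $Q(\vartheta,dh)\,d\vartheta$ of hyperparameters and path, put

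$$
\|Q\|=\int\|Q(\vartheta,\cdot)\|_{BL}\,d\vartheta.
$$

This dominates both the $L^1$ norm of the hyperparameter marginal and the $BL$ norm of the path marginal. We use $\theta$ as the coordinate for the global scale. Under ASV-HS it equals $\tau$.

### 3.2 Results

**Theorem 2.** *For every $K\ge0$ and every fixed $\phi\in(-1,1)$,*

$$
B_T(\phi)\to V(\phi)^\alpha,\qquad \big\|\Pi_\phi(\theta,h\mid y)-\Pi_{\rm HS}(\theta,h\mid y)\big\|\to0 .
$$

*Proof.* On paths compatible with the data, the two priors can be matched once they have the same $\theta$. See Appendix A.4. ∎

The constant has a simple origin. A sum of $T$ Cauchy-tailed increments has size $T\theta$, while a flat stretch of data fixes its level to within $T^{-1/2}$. This confines $\theta$ to about $T^{-3/2}$, where $p(\tau)$ is proportional to $\tau^{\alpha-1}$. The substitution $\tau=\theta V(\phi)$ then produces $V(\phi)^\alpha$.

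**Theorem 3.** *Suppose $K<\alpha K^*$, and let $w^*(\phi)\propto w(\phi)V(\phi)^\alpha$ be a probability density. Then*

$$
B_T\to\int_{-1}^1w(\phi)V(\phi)^\alpha\,d\phi<1,\qquad \big\|\Pi_{\rm DHS}(\phi,\theta,h\mid y)-w^*(\phi)\,\Pi_{\rm HS}(\theta,h\mid y)\big\|\to0 .
$$

*Proof.* The approximation behind Theorem 2 is uniform over $\lambda\ge(\log T)^{-1/4}$, and smaller $\lambda$ contribute a vanishing share. See Appendix A.5. ∎

For larger $K$, define

$$
F(x)=KD(x)-\alpha G(x),\qquad \gamma=\sup_{x>0}\frac{F(x)}{I(x)},\qquad \mathcal C=\{I(x):x>0,\ F(x)=\gamma I(x)\}.
$$

**Theorem 4.** *Suppose $K>\alpha K^*$. Then $0<\gamma<\infty$, the set $\mathcal C$ is a nonempty compact subset of $(0,\infty)$, and*

$$
\frac{\log B_T}{\log T}\to\gamma .
$$

*Moreover, $\Pi_{\rm DHS}\big((1-|\phi|)\log T\in\mathcal U\mid y\big)\to1$ for every open set $\mathcal U\supset\mathcal C$.*

*Proof.* Matching upper and lower bounds follow from Lemma 1(c). See Appendix A.6. ∎

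The function $F$ records a trade-off. When $\lambda$ is of order $1/\log T$, the tail of $\sigma_t$ is heavier than Cauchy between $T^{-1/2}$ and $1$. At a given rate of small spurious moves, each true break becomes more probable by a factor $e^{D(x)/\lambda}$. The required value of $\tau$ is smaller, which costs a factor $e^{-\alpha G(x)/\lambda}$. The gain is collected $K$ times and the cost is paid once.

**Corollary 4.1.** *Under the default hyperpriors, Theorem 3 applies if $K\le11$ and Theorem 4 applies if $K\ge12$.*

Rough numerical evaluation, which the proofs do not use, gives $K^*\approx11.2$. For $K\le11$, the limiting Bayes factor is about $0.32$, and the mean of $\phi$ moves from $2/3$ under the prior to about $0.48$. For $K=12$, $\gamma\approx0.15$.

## 4 Trend Filtering in the Mean

**Corollary 4.2.** *Theorems 2–4 also hold for the Bayesian trend filter $y_t=h_t+\epsilon_t$ with known noise variance and the same prior on $h$. In either model they remain true if $p(\tau)$ is replaced by $\sqrt T\,p(\sqrt T\tau)$, the scaling of Kowal et al. (2019).*

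*Proof.* The likelihood enters only through Lemma 2 below, whose proof is the same for Gaussian location data. The rescaling multiplies the benchmark $m_T$, and the bounds on the prior mass of small $\tau$, by $T^{\alpha/2}$. It changes the error $O(\bar\theta^2)$ in Appendix A.4 to $O(T\bar\theta^2)$, which is still small enough. ∎

## 5 Conclusion

For piecewise constant volatility, the posterior of $\phi$ does not measure clustering of breaks. Below the threshold it differs from the prior, but its limit is the same even when volatility is constant. Above the threshold it moves to the unit root, although the breaks are isolated and far apart. There the dynamic prior is preferred because of the shape of its marginal tail.

The results are asymptotic, and we make no claim about a particular $T$. They concern the exact likelihood, first differences, no nugget, a stationary scale process and an independent initial level. The sampler in Appendix B of Cho and Matteson (2024) uses a different initialization and a $\mathrm{Beta}(1/2,1/2)$ prior, and that variant is not covered. Theorem 4 determines $|\phi|$ but not the sign of $\phi$, on which the exponent does not depend. The boundary case $K=\alpha K^*$, which cannot occur under the defaults, is left open.

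## A Proofs of Theorems

### A.1 Lemma 1

For $0\le s<1$, the moment generating function $\Psi(s)=\mathrm Ee^{\pm sz_t}$ satisfies $\log\Psi(s)=\sum_{\ell\ge0}\Lambda(s\rho^\ell)$. Comparing sums with integrals gives

$$
\frac{H(s)}\lambda\le\log\Psi(s)\le\Lambda(s)+\frac{H(s)}\lambda,\qquad -\log V(\phi)\le\frac{H(1)}\lambda. \tag{3}
$$

Since $\lambda\ge4\kappa$ and $\Lambda(1-\kappa)\le\log(1/\kappa)$, we have $\Psi(1-\kappa)\le e^{C/\kappa}$.

(a) Write $\sigma_t=re^{\xi_t}$ with $r=\tau e^{\phi z_{t-1}}$, so that $\mathrm Er=\theta$. Then $x\,\mathrm P(\sigma_t>x)=\frac2\pi\mathrm E[x\arctan(r/x)]$, which increases to $2\theta/\pi$.

If $Y$ is symmetric and unimodal, $\mathrm P(|Y+d|>b)$ is nondecreasing in $|d|$. Weighted sums of the $\xi_t$ are symmetric and log-concave. Increasing the weights $\rho^\ell$ one at a time and passing to the limit proves the second claim, as in Birnbaum (1948).

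(b) We have $p_\sigma(x)=\frac2\pi\mathrm E[r/(r^2+x^2)]$ and

$$
0\le\frac r{x^2}-\frac r{r^2+x^2}\le\frac r{x^2}\Big(\frac rx\Big)^\kappa .
$$

Also $\mathrm Er^{1+\kappa}\le\tau^{1+\kappa}\Psi(1-\kappa)$, because $\rho(1+\kappa)\le1-\kappa$. This proves the first bound.

For the second, take $s=(1+\kappa)/2$, so that $s(1+\rho)\le1-\kappa$. The identity $z_t+z_{t+k}=(1+\phi^k)z_t+\sum_{i<k}\phi^i\xi_{t+k-i}$ gives $\mathrm Ee^{s(z_t+z_{t+k})}\le\Psi(1-\kappa)^2$. Now apply Markov's inequality.

(c) By (3), $\lambda\log\Psi(s)\to H(s)$, and $H'$ maps $[0,1)$ onto $[0,\infty)$. Chernoff's inequality gives the pointwise upper bound. For the lower bound, take $x'>x$ and tilt by the $s$ with $H'(s)=x'$. Under the tilted law $\lambda z_t\to x'$ in probability, so the lower limit is at least $-I(x')$. Let $x'\downarrow x$.

By (a) and (3), the functions $x+\lambda\log\mathrm P(z_t>x/\lambda)$ are nondecreasing and bounded above by $H(1)$. Their limit $G$ is continuous with $G(\infty)=H(1)$. The convergence is therefore uniform.

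(d) The laws of $\xi_n$ and $\xi_n+d$ are within total variation distance $|d|$. Since $(z_t)$ is Markov, $\beta(n)\le\rho^n\mathrm E|z_0-z_0'|$ for an independent copy $z_0'$. Finally, $\operatorname{Var}z_0=\pi^2/\{4(1-\rho^2)\}$. ∎

### A.2 Theorem 1

The ratio $G/D$ is continuous. It tends to infinity at $0$, where $G(x)\sim x$ and $D(x)=O(x^2)$, and at $\infty$, where $D\to0$. So the infimum is attained. It remains to show that $11D<G$ everywhere and $12D>G$ somewhere.

Put $c_n=\sum_{k\text{ odd}}k^{-2n}$. The product formula for the cosine gives

$$
\Lambda(s)=\sum_{n\ge1}\frac{c_ns^{2n}}n,\qquad H(s)=\sum_{n\ge1}\frac{c_ns^{2n}}{2n^2}.
$$

Parametrize $x=X(s):=\Lambda(s)/s$. Then $I(x)=\Lambda(s)-H(s)$ and $G'(x)=1-s$. We use the following values, each correct to within $10^{-4}$.

| $s$ | $3/5$ | $2/3$ | $3/4$ | $5/6$ |
|---|---|---|---|---|
| $X(s)$ | 0.8857 | 1.0397 | 1.2807 | 1.6220 |
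| $H(s)$ | 0.2418 | 0.3058 | 0.4020 | 0.5220 |

**Upper bound.** At $x=X(3/5)$ we have $G(x)\approx0.5960$ and $x+I(x)/2\approx1.0305$. Also $G(X(2/3))\approx0.6524$, and $G'\le0.4$ to the right of $x$. Hence $G(x+I(x)/2)>0.648$, and

$$
12D(x)-G(x)>12(0.648)-13(0.597)>0.
$$

**Lower bound.** For every $r\in[0,1]$ we have $G(y)\le(1-r)y+H(r)$. Therefore

$$
11D(x)-G(x)\le\Gamma_r(x):=11H(r)-(1+11r)x+(17.5-5.5r)I(x),
$$

and $\Gamma_r$ is convex in $x$. We treat three ranges of $s$.

*Case $3/4\le s\le5/6$.* The table gives $\Gamma_{5/6}(X(3/4))<-0.05$ and $\Gamma_{5/6}(X(5/6))<-0.02$. Convexity covers the interval between them.

*Case $s\ge5/6$.* Take $r=s$, for which $\Gamma_s(X(s))=5.5(1-s)I-G$. The $s$-derivative of $(1-s)I$ is $(1-s)\Lambda'-(X-H)$. The first term is at most $1$, since $y\cot y\le1$. The function $X-H$ is increasing, since $X'\ge X$, and it exceeds $1$ at $5/6$. So $\Gamma_s(X(s))$ decreases from its negative value at $5/6$.

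*Case $0<s\le3/4$.* Take $r=12s/11$. Expanding the series,

$$
\frac{\Gamma_r(X(s))}s=-c_1+W_1(s),\qquad W_n(s)=\sum_{k\ge n}s^{2(k-n)+1}(e_k-o_ks),
$$

where

$$
e_n=\frac{c_n}{2n^2}\Big\{11n-17.5+11\Big(\frac{12}{11}\Big)^{2n}\Big\},\qquad o_n=\frac{c_{n+1}}{n+1}+\frac{3(2n-1)c_n}{n^2}.
$$

For $n\ge9$ we have $0<e_{n+1}\le(12/11)^2e_n$ and $e_9\le0.829$. Thus $W_9\le0.829\cdot\frac34\cdot\frac{121}{40}<1.881$.

Next, $W_n=e_ns+(W_{n+1}-o_n)s^2$. Maximizing a quadratic over $[0,3/4]$ at each step gives the last row below, from right to left.

| $n$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $e_n\le$ | 4.066 | 2.547 | 1.894 | 1.518 | 1.276 | 1.108 | 0.987 | 0.897 |
| $o_n\ge$ | 4.208 | 2.616 | 1.919 | 1.512 | 1.246 | 1.059 | 0.920 | 0.814 |
| $W_n\le$ | 1.2331 | 0.856 | 0.721 | 0.674 | 0.686 | 0.764 | 0.939 | 1.273 |

Since $c_1=\pi^2/8>1.2337$, the bound is negative. ∎

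### A.3 Preliminary Bounds

Let $L=\log T$, with $T$ large. The positive constants $C$ and $c'$ may change from line to line, but never depend on $T$, $\tau$ or $\phi$. We write $a\lesssim b$ for $a\le CL^Cb$. A term is *negligible*, written $\mathrm{negl}$, if it is $O(T^{-A})$ for every $A$, uniformly over the hyperparameters under discussion. Put

$$
u_T=T^{-(K+1)/2},\qquad m_T=u_T\,T^{-3(K+\alpha)/2}.
$$

We use two consequences of Lemma 1 repeatedly.

First, suppose $1-\rho\ge1/T$, and let $n_\phi=\lceil L^2/(1-\rho)\rceil$. Take any blocks of $(\sigma_t,a_t)_{t\le T}$ at mutual distance at least $n_\phi$. Their joint law is within $T\beta(n_\phi)=\mathrm{negl}$ of the product law in total variation. We call this *mixing*.

Second, Lemma 1(a) gives

$$
\mathrm E(\sigma_t^2\wedge y^2)\le2y^2\,\mathrm P(\sigma_t>y)\le2\theta y,\qquad \mathrm P\Big(\sum_{t\le T}\sigma_t^2>y^2\Big)\le2T\,\mathrm P(\sigma_t>y). \tag{4}
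$$

Let $P_h$ be the law of the data given $h$, let $P_0=P_{h^0}$, and let $\mathrm{LR}(h)=dP_h/dP_0$. Marginal likelihoods, denoted $M_{\rm HS}$ and $M_{\rm DHS}$, are integrals of $\mathrm{LR}$ against the prior.

Let $\|x\|_*=\max_{\mathcal I}|\mathcal I|^{-1/2}|\sum_{t\in\mathcal I}x_t|$, where the maximum is over intervals. This is at most the Euclidean norm $\|x\|$. With $y_t^*=\log y_t^2-\mathrm E\log\epsilon_t^2$, define

$$
\mathcal A=\{\|y^*-h^0\|_*\le L^2\},\qquad \mathcal N=\{\|h-h^0\|_*\le3L^2\},\qquad \mathcal B=\{\|h-h^0\|\le1\}.
$$

**Lemma 2.**

*(a) $P_0(\mathcal A^c)$ is negligible, and so is $P_h(\mathcal A)$ when $\|h-h^0\|_*>2L^2$. Hence, for every sub-probability measure $\Pi$,*

$$
E_0\Big[\mathbb 1_{\mathcal A}\int\mathrm{LR}\,d\Pi\Big]\le\Pi(\mathcal N)+\mathrm{negl}.
$$

*(b) $\|P_h-P_{h'}\|_1\le C\|h-h'\|$.*

*(c) For any sequence of priors, $\int\mathrm{LR}\,d\Pi\ge\Pi(\mathcal B)/L$ with probability tending to one.*

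*Proof.* (a) Under $P_h$, the $y_t^*-h_t$ are i.i.d., centered and sub-exponential. Bernstein's inequality and a union bound give $P_h(\|y^*-h\|_*>L^2)\le2T^2e^{-c'L^2}$. The expectation equals $\int P_h(\mathcal A)\,d\Pi$.

(b) The Hellinger affinity is $\prod_t\cosh\{(h_t-h_t')/2\}^{-1/2}\ge e^{-\|h-h'\|^2/16}$.

(c) On $\mathcal B$, the mean and variance of $\log\mathrm{LR}(h)$ under $P_0$ are bounded. Apply Jensen's inequality to $\Pi(\cdot\mid\mathcal B)$, and then Markov's inequality. ∎

Let $\mathcal J$ be the set of tuples $J=(J_1,\dots,J_K)$ with $|J_j-t_j|\le L^5$, so that $|\mathcal J|\lesssim1$. For $K=0$ it contains only the empty tuple. With $J_0=1$, define

$$
E_J=\{\sigma_{J_j}>L^{-7}\text{ for }1\le j\le K\},\qquad S_J(s)_t=\sum_{j=0}^Ks_j\mathbb 1\{t\ge J_j\}.
$$

Let $\mathcal F_J$ be generated by all the $\xi_t$ and by the $a_t$ with $t\notin J$. Let $\mathcal W$ be the union of the windows $\{t:|t-t_j|\le L^6\}$ for $j\ge1$.

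Write $R^J$ for the partial-sum path of the increments $\omega_t$ with $t\notin J$, and $R$ for that of the increments with $t\notin\mathcal W$. Then

$$
h=S_J(h_1,\omega_{J_1},\dots,\omega_{J_K})+R^J.
$$

Put $Y_J=\sum_{t\in\mathcal W\setminus J}|\omega_t|$. Moving each increment of the $j$th window to $J_j$ yields an $\mathcal F_J$-measurable vector $s'$ with

$$
\|R^J-R-S_J(s')\|\le2L^3Y_J,\qquad \max_j|s_j'|\le Y_J. \tag{5}
$$

**Lemma 3.**

*(a) $\mathrm P(\mathcal N\setminus\bigcup_JE_J)$ is negligible.*

*(b) For any $r\in\mathbb R^T$, the set $\{s:S_J(s)+r\in\mathcal N\}$ has volume $\lesssim u_T$ and lies within $C(\|r\|_\infty+L^2T^{-1/2})$ of $\delta=(\delta_0,\dots,\delta_K)$. On $E_J$, $\mathrm P(\mathcal N\mid\mathcal F_J)\lesssim u_T$.*

*(c) Let $x_T=L^4T^{-1/2}$. If $T(1-\rho)\,\mathrm P(\sigma_t>x_T)\ge L^6$, then $\mathrm P(\mathcal N)$ is negligible.*

*(d) Suppose that $1\le\sigma_{t_j}\le U$ for $1\le j\le K$, that $\sigma_t\le L^{-10}$ elsewhere in $\mathcal W$, and that $\sum_{t\notin\mathcal W}\sigma_t^2\le1/(TL)$. Then $\mathrm P(\mathcal B\mid\sigma)\ge c'U^{-K}u_T$.*

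*Proof.* (a) On $\mathcal N$, the averages of $h$ over the $\lfloor L^5\rfloor$ indices on either side of $t_j$ differ by at least $|\delta_j|/2$. So some $t$ within $L^5$ of $t_j$ has $|\omega_t|\ge|\delta_j|/(2L^5)$. Outside the negligible event $\max_t|a_t|>L$, this forces $\sigma_t>L^{-7}$.

(b) Averaging over the middle third of the $j$th segment confines $s_0+\dots+s_j$ to an interval of length $CL^2T^{-1/2}$. Its center is within $\|r\|_\infty$ of $\delta_0+\dots+\delta_j$. On $E_J$, the conditional density of $(h_1,\omega_{J_1},\dots,\omega_{J_K})$ is at most $CL^{7K}$.

(c) Let $n=\lfloor T/L^3\rfloor$, and take at least $L^3/3$ disjoint blocks of length $2n$. In each block, subtract the average of $h$ over the first half from its average over the second half. This contrast is a combination of the increments in the block, with weights at least $1/2$ on the central half. Given $\sigma$, the contrasts are independent normal variables.

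On $\mathcal N$, each contrast lies in a fixed interval of length $12L^2/\sqrt n$. If some central scale exceeds $x_T$, this has conditional probability at most $CL^{-1/2}\le1/2$.

The hypothesis gives $n_\phi\le2T/L^4$. In each central half, choose at least $n/(2n_\phi)$ points spaced $n_\phi$ apart. The expected number of exceedances among them is at least $L/5$. If the chosen scales were independent, each block would contain an exceedance with probability at least $1/2$. By mixing, $\mathrm P(\mathcal N)\le(3/4)^{L^3/3}+\mathrm{negl}$.

(d) Take $J=(t_1,\dots,t_K)$. Given $\sigma$, we have $\mathrm EY_J\le CL^{-4}$ and $\mathrm E\|R\|^2\le1/L$. By (5), with conditional probability at least $1/2$, both $\|R^J-S_J(s')\|\le1/2$ and $\max_j|s_j'|\le1$ hold. It then suffices that each of $h_1,\omega_{t_1},\dots,\omega_{t_K}$ lies within $\{2(K+1)\sqrt T\}^{-1}$ of the corresponding $\delta_j-s_j'$. This has probability at least $c'U^{-K}u_T$. ∎

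Parts (a) and (b), together with mixing, give

$$
\mathrm P(\mathcal N)\lesssim u_T\,\mathrm P(\sigma_t>L^{-7})^K+\mathrm{negl}\qquad\text{whenever }n_\phi\le L^4. \tag{6}
$$

Now take $\phi=0$ and $1\le\tau T^{3/2}L\le2$. The scales are independent, and $\mathrm P(1\le\sigma_t\le2)\ge c'\tau$. By (4), the squared scales at times other than $t_1,\dots,t_K$ sum to at most $1/(TL)$ with probability tending to one. Lemmas 3(d) and 2(c) therefore give

$$
M_{\rm HS}\gtrsim m_T\quad\text{with probability tending to one.} \tag{7}
$$

### A.4 Theorem 2

All bounds in this subsection are uniform over $\lambda\ge L^{-1/4}$. In this range $\kappa\ge L^{-1/4}/8$ and $n_\phi\le L^3$. Put

$$
\bar\theta=L^{12}T^{-3/2},\qquad d=e^{-\sqrt L}.
$$

Since $\tau\le\theta$, Lemma 1(b) gives, for $\theta\le\bar\theta$ and $x\ge1/T$,

$$
p_\sigma(x)=\frac{2\theta}{\pi x^2}\{1+O(\Delta)\},\qquad \mathrm P(\sigma_t>x,\ \sigma_{t+k}>x)\le\frac{\Delta\theta}x,\qquad \Delta=e^{-c'L^{3/4}}. \tag{8}
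$$

At $\theta=\bar\theta$, (8) gives $\mathrm P(\sigma_t>x_T)\ge L^8/(2T)$. This probability increases with $\theta$. By Lemma 3(c) and (6),

$$
\mathrm P(\mathcal N)=\mathrm{negl}\quad\text{if }\theta>\bar\theta,\qquad\qquad \mathrm P(\mathcal N)\lesssim u_T\bar\theta^K\quad\text{if }\theta\le\bar\theta. \tag{9}
$$

**Lemma 4.** *Let $f$ be $C$-Lipschitz on $\mathbb R^T$, with $|f|\le1$ and $f=0$ outside $\mathcal N$. For $\theta\le\bar\theta$, the prior means of $f(h)$ under $(\tau,\phi)=(\theta V(\phi),\phi)$ and under $(\tau,\phi)=(\theta,0)$ differ by $\lesssim d\,u_T\bar\theta^K$.*

*Proof.* The first two steps apply to each of the two priors.

**Step 1: each break is carried by one increment.** Let

$$
E_J'=E_J\cap\Big\{\max_{t\in\mathcal W\setminus J}\sigma_t\le d^2,\ \ \sum_{t\notin J}|\omega_t|\le d\Big\}.
$$

These events are disjoint, and $E_J'\in\mathcal F_J$. By mixing, $\mathrm P(E_J)\lesssim\bar\theta^K$. We claim that

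$$
\mathrm P(E_J\setminus E_J')\lesssim d\,\bar\theta^K. \tag{10}
$$

For $t\in\mathcal W\setminus J$, (8) and mixing give $\mathrm P(E_J,\ \sigma_t>d^2)\lesssim\bar\theta^K\Delta/d^2\le d\,\bar\theta^K$. If no such $t$ occurs and $\max_t|a_t|\le L$, then $Y_J\le d/2$.

Lemma 1(a) gives $\mathrm P(|\omega_t|>x)\le\bar\theta/x$, and hence $\mathrm E(|\omega_t|\wedge1)\lesssim\bar\theta$. So $\sum_{t\notin\mathcal W}|\omega_t|>d/2$ has probability $\lesssim T\bar\theta/d\le d$. By mixing, this event is independent of $E_J$ up to a negligible error. This proves (10).

By Lemma 3(a,b), $\mathrm Ef$ differs from $\sum_J\mathrm E[f;E_J']$ by $\lesssim d\,u_T\bar\theta^K$.

**Step 2: integrating out the levels.** Put $\bar f_J(r)=\int f(S_J(s)+r)\,ds$. By Lemma 3(b), both the supremum and the Lipschitz constant of $\bar f_J$ are $\lesssim u_T$. Also, $\bar f_J$ is unchanged when $S_J(s')$ is added to its argument.

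Let $\mathsf n_\sigma$ be the $N(0,\sigma^2)$ density. Then

$$
\mathrm E[f\mid\mathcal F_J]=\int f(S_J(s)+R^J)\,g(s_0)\prod_{j=1}^K\mathsf n_{\sigma_{J_j}}(s_j)\,ds.
$$

On $E_J'$, the integrand is supported within $Cd$ of $\delta$. Near $\delta_j\ne0$, the function $\mathsf n_\sigma$ is bounded and Lipschitz uniformly in $\sigma>0$. Together with (5), this shows that on $E_J'$ the conditional mean differs by $\lesssim d\,u_T$ from

$$
g(\delta_0)\,\bar f_J(R)\prod_{j=1}^K\mathsf n_{\sigma_{J_j}}(\delta_j).
$$

Take expectations. By (10), we may replace $E_J'$ by $E_J$. We may then drop $E_J$, because $\mathsf n_\sigma(\delta_j)$ is negligible for $\sigma\le L^{-7}$. Mixing factorizes the expectation, and (8) gives

$$
\mathrm E\,\mathsf n_{\sigma_t}(\delta_j)=\frac{2\theta}{\pi\sqrt{2\pi}\,\delta_j^2}\{1+O(\Delta)\}+\mathrm{negl}.
$$

Therefore, with a constant $C_\delta$ that does not depend on $\phi$,

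$$
\Big|\mathrm Ef-C_\delta\,\theta^K\sum_J\mathrm E\bar f_J(R)\Big|\lesssim d\,u_T\bar\theta^K.
$$

**Step 3: coupling the remainder.** It remains to show that the two values of $\mathrm E\bar f_J(R)$ differ by $\lesssim d\,u_T$.

Let $x=d^2T^{-1/2}$ and $\hat\sigma_t=\sigma_t\mathbb 1\{\sigma_t>x\}$. Let $\hat R$ be $R$ computed with $\hat\sigma$ in place of $\sigma$. By (4), $\mathrm E\|R-\hat R\|^2\le2T^2\bar\theta x\lesssim d^2$. So it suffices to show that the two laws of $(\hat\sigma_t)_{t\le T}$ are within total variation distance $\lesssim d$.

Under either prior, $\mathrm P(\hat\sigma_t\ne0)\lesssim d^{-2}/T$. Divide time into blocks of length $\lfloor\sqrt T\rfloor$, the last possibly shorter, separated by gaps of length $\lceil L^3\rceil$. The probability of a nonzero entry in some gap is $\lesssim d^{-2}T^{-1/2}$. The blocks are independent up to a negligible error.

Use (8) at lags up to $L^3$ and mixing at larger lags. The expected number of pairs of nonzero entries sharing a block is then $\lesssim\Delta d^{-2}+d^{-4}T^{-1/2}$.

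Within a block, consider the configurations whose only nonzero entry is at $t$. The value of that entry has sub-probability density at most $p_\sigma$ on $(x,\infty)$. The missing mass is at most the expected number of pairs involving $t$. By (8), the two densities $p_\sigma$ differ by $O(\Delta\bar\theta/x)$ in $L^1(x,\infty)$. The probability of the zero configuration is determined by the others.

Summing over blocks, the total variation distance is $\lesssim\Delta d^{-2}+d^{-4}T^{-1/2}\le d$. ∎

We now pass to posteriors. Let $Q_{\tau,\phi}(dh)=\mathrm{LR}(h)\,\mathrm P(dh)$. Choose an admissible test function $\psi_y$, measurably in $y$, that attains at least half of $\|Q_{\theta V,\phi}-Q_{\theta,0}\|_{BL}$. This is possible because the supremum may be taken over a countable family. Put

$$
f(h)=\min\{1,(3L^2-\|h-h^0\|_*)_+\}\;E_h[\mathbb 1_{\mathcal A}\psi_y(h)].
$$

By Lemma 2(b), $f$ satisfies the assumptions of Lemma 4. By Lemma 2(a), the cutoff changes it negligibly. Fubini's theorem gives

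$$
E_0\big[\mathbb 1_{\mathcal A}\|Q_{\theta V,\phi}-Q_{\theta,0}\|_{BL}\big]\lesssim d\,u_T\bar\theta^K\qquad(\theta\le\bar\theta).
$$

The unnormalized posterior of $(\theta,h)$ given $\phi$ is $Q^\phi=Vp(\theta V)\,Q_{\theta V,\phi}(dh)\,d\theta$. For $\theta\le\bar\theta$,

$$
Vp(\theta V)=V^\alpha p(\theta)\{1+O(\bar\theta^2)\},\qquad \int_0^{\bar\theta}p(\theta)\,d\theta\le C\bar\theta^\alpha.
$$

Using (9) and Lemma 2(a) for $\theta>\bar\theta$, we obtain

$$
E_0\big[\mathbb 1_{\mathcal A}\|Q^\phi-V(\phi)^\alpha Q^0\|\big]\lesssim d\,m_T,\qquad E_0\big[\mathbb 1_{\mathcal A}\|Q^\phi\|\big]\lesssim m_T. \tag{11}
$$

The total mass of $Q^0$ is $M_{\rm HS}$, and $d$ is smaller than every power of $1/L$. By (7), $\|Q^\phi-V(\phi)^\alpha Q^0\|/M_{\rm HS}\to0$. Comparing total masses and then normalizing proves Theorem 2. ∎

### A.5 Theorem 3

**Lemma 5.** *There is $c_0>0$ for which the following hold.*

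*(a) $\Pi_{\rm DHS}(\lambda<c_0/L,\ h\in\mathcal N)\le m_TT^{-c'}$.*

*(b) Uniformly over $c_0/L\le\lambda<L^{-1/4}$, with $x$ defined by $I(x)=\lambda L$,*

$$
\Pi_{\rm DHS}(\mathcal N\mid\phi)\le m_T\exp\Big\{\frac{F(x)+o(1)}\lambda\Big\}+\mathrm{negl}.
$$

*Proof of (a).* For a large constant $A$, the prior mass of $|\log\tau|>AL$ is at most $m_T/T$. So assume $|\log\tau|\le AL$. By (2), we can fix $\nu\in(0,1)$ with

$$
(1-\nu)\big\{\tfrac32K+\min(b_1,b_2)\big\}>\tfrac32(K+\alpha). \tag{12}
$$

*The range $T^{-1+\nu}\le\lambda<c_0/L$.* By Lemma 1(a,c),

$$
\mathrm P(\sigma_t>x_T)\ge\mathrm P(z_t>AL)\ge T^{-I(Ac_0)/c_0-o(1)}.
$$

Since $I(x)=O(x^2)$, this exceeds $T^{-\nu/2}$ when $c_0$ is small enough. Lemma 3(c) then shows that $\mathrm P(\mathcal N)$ is negligible.

*The range $\lambda<T^{-1+\nu}$.* Let $n=\lfloor T^{1-\nu}\rfloor$, so that $\rho^n\ge1/e$. On $\mathcal N$ we have $|\omega_t|\le7L^2$. For large $A'$, we may therefore discard the event that some $\sigma_t>T^{A'}$ or some $|\xi_t|>A'L$, at a cost of at most $m_T/T$.

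On the remaining part of $E_J$, we have $z_t\le b$ for $2\le t\le T$ and $|z_{J_j}|\le b$, where $b=CL$. If $\phi<0$, the identity $\rho z_t=\xi_{t+1}-z_{t+1}$ also gives $z_t\ge-CL$ for $t<T$. The process $(-1)^tz_t$ is then an autoregression with coefficient $\rho$ that obeys the same kind of constraints. So we may assume $\phi=\rho$.

Write $i=J_j$, and let $Z_j$ be the event that $|z_i|\le b$ and $z_t\le b$ for $|t-i|\le n$. On $Z_j$, for all $1\le k\le n$,

$$
-\sum_{\ell=0}^{k-1}\rho^\ell\xi_{i-\ell}\le2b,\qquad \sum_{\ell=1}^k\rho^{-\ell}\xi_{i+\ell}\le4b. \tag{13}
$$

Consider any walk $\Sigma_k$ whose steps are independent copies of $\xi$ with weights in $[1/e,e]$. By Fourier inversion, $\Sigma_n$ has density at most $C/\sqrt n$. By symmetry after the first passage above $y>0$,

$$
\mathrm P\Big(\max_{k\le n}\Sigma_k\le y\Big)\le\mathrm P(|\Sigma_n|\le y+6L)+2\,\mathrm P(\text{some step exceeds }6L)\le\frac{C(y+L)}{\sqrt n}.
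$$

The two systems of inequalities in (13) involve disjoint innovations, so together they have probability $\lesssim1/n$.

Now condition on these $2n$ innovations and on the past up to time $i-2n$, which determines $Z_1,\dots,Z_{j-1}$. The $n$ innovations in between give $z_i$ a conditional density of at most $C/\sqrt n$. Hence $\mathrm P(Z_j\mid\text{past})\lesssim n^{-3/2}$, and $\mathrm P(\bigcap_jZ_j)\lesssim n^{-3K/2}$.

By Lemma 3(a,b), the retained part of $\mathcal N$ has probability $\lesssim u_Tn^{-3K/2}$. This range of $\phi$ has prior mass $O(T^{-(1-\nu)\min(b_1,b_2)})$. The claim follows from (12).

*Proof of (b).* Put $c=\lambda L=I(x)$, and write $\tau=T^{-1/2}e^{-u/\lambda}$. Fix $\zeta>0$ with $I(2\zeta)<c_0$. In this range $\lambda\log L\to0$ uniformly, so powers of $L$ are $e^{o(1)/\lambda}$.

Suppose first that $u\le x-\zeta$. Convexity gives $I(x)-I(x-\zeta/2)\ge I(\zeta/2)$. By Lemma 1(c),

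$$
T\,\mathrm P(\sigma_t>x_T)\ge e^{c/\lambda}\,\mathrm P\Big(z_t>\frac{x-\zeta/2}\lambda\Big)\ge\exp\Big\{\frac{I(\zeta/2)-o(1)}\lambda\Big\}.
$$

This exceeds every power of $L$, so $\mathrm P(\mathcal N)$ is negligible by Lemma 3(c).

The values of $\tau$ with $u>x-\zeta$ have prior mass at most $C\exp\{-\alpha(x+c/2-\zeta)/\lambda\}$. For these values, Lemma 1(c) gives

$$
\mathrm P(\sigma_t>L^{-7})\le\mathrm P\Big(z_t>\frac{x+c/2-2\zeta}\lambda\Big)\le\exp\Big\{-\frac{I(x+c/2)-3\zeta}\lambda\Big\}.
$$

Apply (6), and use $T=e^{c/\lambda}$ together with the identity

$$
\tfrac32(K+\alpha)c-KI(x+c/2)-\alpha(x+c/2)=F(x)\qquad\text{when }c=I(x). \tag{14}
$$

The resulting bound is $m_T\exp[\{F(x)+(3K+\alpha+1)\zeta\}/\lambda]+\mathrm{negl}$. Since $\zeta$ is arbitrary, (b) follows. ∎

Now let $K<\alpha K^*$. Then $F<0$ on $(0,\infty)$, and $F(\infty)=-\alpha H(1)$. So $F$ is bounded away from zero on $\{x:I(x)\ge c_0\}$.

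By Lemmas 5 and 2(a), the part of $M_{\rm DHS}$ coming from $\lambda<L^{-1/4}$ has expectation at most $m_Te^{-c'L^{1/4}}$ on $\mathcal A$. By (7), it is $o_P(M_{\rm HS})$. The measure $wV^\alpha Q^0$ also gives this range mass $o(M_{\rm HS})$, because its prior probability tends to zero.

Integrating (11) against $w$ over the remaining range, we obtain

$$
\frac1{M_{\rm HS}}\int w(\phi)\,\|Q^\phi-V(\phi)^\alpha Q^0\|\,d\phi\to0.
$$

Comparing total masses and normalizing proves Theorem 3. ∎

### A.6 Theorem 4

Since $K>\alpha K^*$, $F$ is positive somewhere. The ratio $F/I$ is continuous, tends to $-\infty$ at zero, and is negative for large $x$. This proves the claims about $\gamma$ and $\mathcal C$.

**Upper bounds.** By (7) and (11), $M_{\rm HS}=m_TT^{o_P(1)}$. By (11) and Lemma 5(a), the ranges $\lambda\ge L^{-1/4}$ and $\lambda<c_0/L$ contribute at most $m_TT^{o_P(1)}$ to $M_{\rm DHS}$.

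In the range between them, $1/\lambda=L/I(x)\le L/c_0$. Lemma 5(b) then reads

$$
\Pi_{\rm DHS}(\mathcal N\mid\phi)\le m_TT^{F(x)/I(x)+o(1)}+\mathrm{negl}.
$$

By Lemma 2(a), $M_{\rm DHS}\le m_TT^{\gamma+o_P(1)}$. Likewise, for any open neighborhood of $\mathcal C$, the values of $\lambda L$ outside it contribute at most $m_TT^{\gamma'+o_P(1)}$ for some $\gamma'<\gamma$.

We have $(1-|\phi|)L=\lambda L+o(1)$ when $\lambda L$ is bounded. Both assertions of the theorem will therefore follow from $M_{\rm DHS}\ge m_TT^{\gamma-o_P(1)}$.

**Lower bound.** Let $x$ maximize $F/I$. Fix $0<c<I(x)$ and $0<\zeta<1/4$. Restrict the hyperparameters to

$$
\phi>0,\qquad c\le\lambda L\le c+1/L,\qquad 0\le\log(1/\tau)-(x/c+1/2)L\le1.
$$

This set has prior mass $T^{-\alpha(x+c/2)/c+o(1)}$, and on it $n_\phi\le CL^3$.

Put $p_1=\mathrm P(\sigma_t>T^{-2\zeta})$ and $p_2=\mathrm P(\sigma_t>T^{-\zeta})$. Lemma 1(c) gives

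$$
p_1\ge T^{-I(x+c/2)/c-o(1)},\qquad p_2\le T^{-c'}p_1,\qquad T\,\mathrm P\big(\sigma_t>(TL)^{-1/2}\big)=T^{1-I(x)/c+o(1)}\to0.
$$

Define the events

$$
\mathcal D=\{\sigma_{t_j}>T^{-2\zeta}\text{ for }1\le j\le K\},\qquad \mathcal O=\Big\{\sum_{t\notin\mathcal W}\sigma_t^2\le\frac1{TL}\Big\}.
$$

By (4) and mixing, $\mathrm P(\mathcal D\cap\mathcal O)=\{1-o(1)\}p_1^K$. A union bound and mixing give

$$
\mathrm P\Big(\mathcal D,\ \max_{t\in\mathcal W}\sigma_t>T^{-\zeta}\Big)\le|\mathcal W|\,p_2\,p_1^{K-1}+\mathrm{negl}=o(p_1^K).
$$

So the event $\mathcal D\cap\mathcal O\cap\{\max_{t\in\mathcal W}\sigma_t\le T^{-\zeta}\}$ has probability at least $p_1^K/2$.

For each $j\ge1$, add $2\zeta L$ to $\xi_{t_j}$ and subtract $2\phi\zeta L$ from $\xi_{t_j+1}$. This multiplies each $\sigma_{t_j}$ by $T^{2\zeta}$ and leaves all other scales unchanged. Since $\log\operatorname{sech}$ is 1-Lipschitz, the shift reduces probabilities by a factor of at most $T^{4K\zeta}$.

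The shifted event satisfies the hypotheses of Lemma 3(d) with $U=T^\zeta$. Therefore

$$
\Pi_{\rm DHS}(\mathcal B)\ge u_T\,T^{-\{KI(x+c/2)+\alpha(x+c/2)\}/c\,-\,5K\zeta\,-\,o(1)}.
$$

Let $\zeta\downarrow0$ and $c\uparrow I(x)$. By (14), $\Pi_{\rm DHS}(\mathcal B)\ge m_TT^{\gamma-o(1)}$. Lemma 2(c) gives the required lower bound on $M_{\rm DHS}$. ∎
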